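# Sequential profile Lasso versus profile forward regression when irrelevant predictors are noisy mixtures of the relevant ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential profile Lasso (SPLasso) and profile forward regression (PFR) differ by one normalising factor, and omitting it has been expected to improve screening in ultra-high-dimensional partially linear models. We examine this expectation in a Gaussian design where each irrelevant predictor is a noisy linear combination of the $s$ relevant ones, with its own random weights. For nonzero coefficients of comparable size, $s\ge2$ and $\max(s,\ln p)\le n=p^{o(1)}$, we show that, with probability tending to one, SPLasso selects no relevant predictor on its entire path. PFR instead selects all of them within $(2+o(1))s\ln p$ steps, provided that $\ln p$ is at least a power of $n$, that $(\ln p)^2\ll s\ll n/(\ln p)^2$, and that the smoother and the signal strength satisfy explicit conditions. With a projection smoother, $(4\mathrm e+\delta)s(\ln p)^2$ observations already suffice for screening in $O(s\ln p)$ steps. The constants $2$ and $4\mathrm e$ are sharp for a projection smoother, noise-free data and coefficients of equal size.

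**Keywords:** Sequential profile Lasso; profile forward regression; partially linear model; screening property; sharp threshold

## 1. Introduction

Variable screening is usually the first step in a regression with far more predictors than observations. Its aim is a short list that contains every relevant predictor. Fan and Lv (2008) formed such a list from marginal correlations, and Wang (2009) showed that forward regression also yields one. Luo and Chen (2014) developed the sequential Lasso, which agrees with orthogonal matching pursuit (OMP) apart from the treatment of ties.

Both sequential methods have been carried over to the partially linear model

$$Y=g(U)+\sum_{j=1}^p\beta_jX_j+\varepsilon. \tag{1}$$

Liang, Wang, and Tsai (2012) proposed profile forward regression (PFR), and Li, Li, and Tong (2017) proposed the sequential profile Lasso (SPLasso). SPLasso adds the predictor having the largest absolute inner product with the current residual. PFR first divides this quantity by the norm of the part of the predictor that the current model leaves unexplained.

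Li et al. (2017), following Luo and Chen (2014), noted that this factor favours predictors correlated with those already selected. They therefore expected SPLasso to outperform PFR, as well as the least angle regression (LARS) of Efron, Hastie, Johnstone, and Tibshirani (2004). Their simulations favour SPLasso over PFR. In both of their examples, however, every irrelevant predictor is *one and the same* combination of the relevant predictors plus independent noise, a design that lies outside their eigenvalue condition. We ask what happens when each irrelevant predictor has its own combination.

Earlier comparisons do not answer this question. Soussen, Gribonval, Idier, and Herzet (2013) constructed dictionaries on which OMP cannot recover certain supports, but their analysis is noise-free and ends at the first false selection. Das and Kempe (2011) obtained a better approximation guarantee for forward regression than for OMP. An example in the preprint arXiv:2507.04668 makes the population path of OMP take $3s/2$ steps to cover $s$ relevant predictors. For independent Gaussian predictors, Su (2018) found that forward regression, the Lasso and LARS make their first false selection at about the same rank. The work closest in spirit is that of Kelner, Koehler, Meka, and Rohatgi (2024), who showed that latent factors can defeat the Lasso and that a suitable rescaling of the predictors repairs it. With $s$ factors and arbitrary loadings, their procedure controls the prediction error from order $s^2\ln p$ observations.

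In this paper, we show that Gaussian random weights reverse the expected ranking. Under the conditions of Section 3, SPLasso and LARS never select a relevant predictor, for any sample size that is subpolynomial in $p$. Unmodified PFR screens from order $s(\ln p)^2$ observations, which can be polylogarithmic in $p$. It succeeds by means of its false selections. For noise-free data with coefficients of equal size and a projection smoother, we determine their number and the sample size threshold, including the constants. To our knowledge, no such separation of the complete paths has been established before.

Section 2 describes the design and the procedures. Section 3 states the asymptotic results, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendices.

## 2. The design and the two procedures

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The true model is $\mathcal T=\{1,\ldots,s\}$, and $\beta\in\mathbb R^s$ collects the nonzero coefficients. Put

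$$L=\ln p,\qquad \beta_{\min}=\min_{k\le s}|\beta_k|,\qquad d=\|\beta\|^2/\max_{k\le s}\beta_k^2 .$$

Thus $d\le s$, with equality when the nonzero coefficients have equal size.

The irrelevant predictors are

$$X_j=\rho\sum_{k=1}^s a_{jk}X_k+\tau Z_j,\qquad s<j\le p, \tag{2}$$

where $\rho,\tau>0$ are fixed and $\rho^2+\tau^2=1$. The variables $X_1,\ldots,X_s$ and $Z_j$ are standard normal, and $\varepsilon\sim N(0,\sigma^2)$ with $\sigma\ge0$. These variables and $U$ are mutually independent. The weights $a_{jk}$ are independent $N(0,1/s)$ variables, drawn once and shared by all $n$ observations. Probabilities include this draw. By Markov's inequality, our conclusions also hold conditionally on the weights, outside a set of weights of vanishing probability.

From now on $Y$, $g$, $\varepsilon$, $x_j$ and $z_j$ denote the $n$-vectors of sample values. With $F=(x_1,\ldots,x_s)$ and $a_j=(a_{j1},\ldots,a_{js})^{\mathrm T}$, we have $x_j=\rho Fa_j+\tau z_j$ for $j>s$. Let $S$ be a smoothing matrix that depends only on $U_1,\ldots,U_n$, and let $W=I-S$. The profiled data are $\widetilde Y=WY$, $\widetilde x_j=Wx_j$ and $\widetilde F=WF$.

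Let $Q_{\mathcal M}$ project onto the orthogonal complement of $\{\widetilde x_j:j\in\mathcal M\}$. Both procedures start from $\mathcal M_0=\emptyset$. Given $\mathcal M_k$ and the residual $r=Q_{\mathcal M_k}\widetilde Y$, they add an index $j\notin\mathcal M_k$ that maximises

$$|\widetilde x_j^{\mathrm T}r|\quad\text{(SPLasso)},\qquad\qquad \Delta_j=\frac{(\widetilde x_j^{\mathrm T}r)^2}{\|Q_{\mathcal M_k}\widetilde x_j\|^2}\quad\text{(PFR)}. \tag{3}$$

SPLasso resolves ties by a Lasso fit to the tied columns. PFR takes the smallest index and reads $0/0$ as $0$. We call $\Delta_j$ the gain of predictor $j$, since it is the reduction in the residual sum of squares. Each path ends when the residual vanishes, and the model stays fixed thereafter.

## 3. Asymptotic properties

We begin with SPLasso, for which no assumption on the smoother or the noise level is needed.

**Theorem 3.1.** *Suppose that $2\le s\le n$, $L\le n$, $\ln n=o(L)$ and $s=o(dL)$. For any $S$, $g$ and $\sigma$, the following hold with probability tending to one.*

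*(a) SPLasso selects no relevant predictor at any step.*

*(b) LARS, applied to the profiled data, selects no relevant predictor at any step.*

*(c) At any $n^2$ positive tuning parameters fixed in advance, every Lasso solution for the profiled data vanishes on $\mathcal T$.*

The condition $s=o(dL)$ holds whenever the nonzero coefficients have comparable sizes. The proof gives a margin that tends to infinity. Hence the theorem remains true if each column is rescaled by a factor that depends only on that column and lies between two positive constants.

For PFR we use the following regularity conditions.

**(C1)** $L\ge n^{\xi}$ for some constant $\xi>0$, $s/L^2\to\infty$, and $sL^2=O(n)$.

**(C2)** $\|S\|_F^2=o_P(n)$, and $\Pr(\|W\|\le\kappa)\to1$ for some constant $\kappa\ge1$.

**(C3)** $\sigma^2sL^4+L^2\|Wg\|^2=o_P(n\beta_{\min}^2)$.

Condition (C1) specifies the ultra-high-dimensional regime. It implies that, given the weights, all predictors have variance $1+o_P(1)$ uniformly. Condition (C2) covers the local linear smoother, and it holds with $\kappa=1$ for any orthogonal projection of rank $o(n)$. Condition (C3) compares the smallest coefficient with the noise and the smoothing bias.

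We impose no eigenvalue condition, and the usual ones fail. By Lemma A.1, for each $t\le n$ there are $t$ irrelevant predictors with $|a_{j1}|\ge(L/s)^{1/2}$. Their signed average differs from a combination of the relevant predictors by a variable of variance $\tau^2/t$. The smallest covariance eigenvalue over sets of $s+t$ predictors is therefore at most $\tau^2s/(\rho^2tL)$. Guarantees that need the number of steps to exceed $s$ divided by this eigenvalue, such as that of Zhang (2011), do not apply.

**Theorem 3.2.** *Suppose that (C1)–(C3) hold. Let $m=m_n=O(sL)$ be integers such that, for a fixed $\delta>0$,*

$$m\ge(2+\delta)\,sL\,\bigl\{1+\kappa^2\bigl(\mathrm e^{2mL/n}-1\bigr)\bigr\}. \tag{4}$$

*Then the PFR path satisfies $\Pr(\mathcal T\subset\mathcal M_{m+s})\to1$.*

If $sL^2=o(n)$, then $(2+\delta)sL$ steps suffice for every $\delta>0$. If $\kappa=1$ and $n\ge(4\mathrm e+\delta)sL^2$, then (4) can be met with $m$ slightly above $2\mathrm e\,sL$. The next theorem shows that these constants cannot be lowered.

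**Theorem 3.3.** *Suppose that (C1) holds, $S$ is an orthogonal projection of rank $o(n)$, $\sigma=0$, $Wg=0$, and $d/s$ is bounded away from zero. Let $m=m_n=O(sL)$ be integers such that, for a fixed $\delta>0$,*

$$t\le(2-\delta)\,dL\,\mathrm e^{2tL/n}\qquad\text{for all }0\le t\le m. \tag{5}$$

*Then the PFR path satisfies $\Pr(\mathcal T\cap\mathcal M_m=\emptyset)\to1$.*

The function $c\mapsto c\,\mathrm e^{-2c/\alpha}$ increases up to $c=\alpha/2$, where it attains its maximum $\alpha/(2\mathrm e)$. Comparing (4) with (5) therefore gives the following result.

**Corollary 3.4.** *In the setting of Theorem 3.3, let $|\beta_1|=\cdots=|\beta_s|$ and $n/(sL^2)\to\alpha\in(0,\infty]$.*

*(a) If $\alpha>4\mathrm e$, the first and the last relevant predictors both enter the PFR path at step $(c_\alpha+o_P(1))sL$, where $c_\alpha\in[2,2\mathrm e)$ is the smallest root of $c=2\mathrm e^{2c/\alpha}$.*

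*(b) If $\alpha<4\mathrm e$, then for every fixed $K$, with probability tending to one, no relevant predictor enters in the first $KsL$ steps.*

Finally, the right stopping time can be found from the data. Consider the extended Bayesian information criterion of Chen and Chen (2008),

$$\mathrm{EBIC}(\mathcal M)=\ln\bigl(\|Q_{\mathcal M}\widetilde Y\|^2/n\bigr)+|\mathcal M|(\ln n+2\eta L)/n .$$

Let $\widehat k$ be the smallest minimiser of $\mathrm{EBIC}(\mathcal M_k)$ over $1\le k\le K_n$ on the PFR path, and let $k^*=\min\{k:\mathcal T\subset\mathcal M_k\}$.

**Theorem 3.5.** *Under the conditions of Theorem 3.2, if $\eta>\kappa^2$ is fixed and $m+s\le K_n=o(n)$, then $\Pr(\widehat k=k^*)\to1$.*

## 4. Examples

The following examples are applications of the theorems. We report no numerical experiments.

**Example 4.1.** As in the simulations of Li et al. (2017), let $U$ be uniform on $[0,1]$ and let $S$ be the local linear smoother with the Epanechnikov kernel and bandwidth $h\asymp n^{-1/5}$. Suppose that $g''$ is bounded and $\sigma$ is fixed. With probability tending to one, each row and column of $S$ has $O(nh)$ nonzero entries, each of size $O(1/(nh))$, and $S$ reproduces linear functions (Fan & Gijbels, 1996). Hence (C2) holds and $\|Wg\|^2=O_P(n^{1/5})$.

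Take $L\asymp n^{\xi}$, $s\asymp n^{\xi_0}$ and $|\beta_k|\asymp n^{-\xi_{\min}}$, with $\xi>0$ and $\xi_{\min}\ge0$. Assume their growth condition $\xi+3\xi_0+6\xi_{\min}<1$, together with $\xi_0>2\xi$. Then (C1) and (C3) hold and $sL^2=o(n)$. With probability tending to one, PFR covers the true model within $(2+o(1))sL$ steps, while SPLasso interpolates the profiled response using irrelevant predictors alone.

**Example 4.2.** Let $s\asymp L^3$, take coefficients of equal size, and take $S=0$, $g=0$ and $\sigma=0$. PFR screens from $n=11sL^2\asymp(\ln p)^5$ observations, since $4\mathrm e<11$. SPLasso and LARS still select no relevant predictor when $n\asymp\exp(L^{0.99})$.

These conclusions are compatible with Li et al. (2017), whose eigenvalue condition fails under (2). In their examples the irrelevant predictors share one direction, and a single false selection can largely remove it. This agrees with their Table 1, where SPLasso selects about eleven predictors to cover ten. Under (2), other irrelevant predictors are available in whichever direction the residual turns.

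## 5. Conclusion and discussion

In design (2), the factor that SPLasso omits is what makes screening possible. The best irrelevant predictor has an inner product with the residual about $\rho(2L)^{1/2}$ times that of a typical relevant one, and SPLasso never overcomes this handicap. After $m\gg s$ false selections, however, a typical relevant predictor has unexplained variance about $\tau^2s/(\rho^2m)$, whereas an irrelevant one retains about $\tau^2$. The factor in PFR then favours relevant predictors by $\rho(m/s)^{1/2}$, and the two effects balance at $m=2sL$. In this sense PFR learns, along its own path, a rescaling like that of Kelner et al. (2024).

Our results use Gaussian predictors and weights, independent of $U$, and those for PFR require $s\gg(\ln p)^2$. The matching lower bound is proved only for noise-free data, a projection smoother and the first $O(s\ln p)$ steps. The threshold $4\mathrm e\,s(\ln p)^2$ concerns PFR, and procedures built for this design may need fewer observations. It would be of interest to find the threshold at low signal-to-noise ratios, and to decide whether a power of the normalising factor larger than one shortens the path.

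## Appendices

We condition on $U_1,\ldots,U_n$. When (C2) and (C3) are assumed, we may thus treat $S$ and $Wg$ as deterministic, with $o$ in place of $o_P$. We abbreviate "with probability tending to one" to w.h.p. The positive constants $C$ and $c_0$ may change from line to line, and all bounds are uniform over the steps and sets concerned. Put

$$\theta=\frac{\beta}{\|\beta\|},\qquad \lambda=\frac{\rho^2n}{\tau^2s},\qquad \Lambda=2L+4\ln n,\qquad w_j=(\sqrt s\,a_j,\,z_j)\sim N(0,I_{s+n}).$$

For $\mathcal M\subset\mathcal T^c$, define

$$P_{\mathcal M}=\widetilde F^{\mathrm T}Q_{\mathcal M}\widetilde F/n,\qquad \Omega_{\mathcal M}=P_{\mathcal M}^{-1},\qquad \Gamma_{\mathcal M}=\lambda I+\Omega_{\mathcal M}.$$

The matrix $P_{\mathcal M}$ decreases as $\mathcal M$ grows. Under (C1), $\lambda\ge c_0L^2$, and w.h.p. $I/2\preceq F^{\mathrm T}F/n\preceq2I$.

We use the following standard facts (see, e.g., Vershynin, 2018).

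- An $A$-Lipschitz function of a standard normal vector has variance at most $A^2$. Each of its tails beyond distance $Ay$ from the mean has probability at most $\mathrm e^{-y^2/2}$.
- For a uniform point on the unit sphere of $\mathbb R^k$, the corresponding tail bound is $2\mathrm e^{-c_0ky^2}$. This sphere has an $\epsilon$-net with at most $(3/\epsilon)^k$ points.
- An $s\times t$ standard normal matrix with $t\ge s$ has expected smallest singular value at least $\sqrt t-\sqrt s$.

Note that $\mathrm e^{-\Lambda/2}=\Pr(\chi_2^2>\Lambda)=1/(pn^2)$.

### Appendix 1. Some lemmas

**Lemma A.1.** *Suppose that $s\le n$, $L\le n$ and $\ln n=o(L)$. W.h.p., for every $y\in\mathbb R^{s+n}$, more than $n$ indices $j>s$ satisfy $(y^{\mathrm T}w_j)^2\ge(2L-7\ln n)\|y\|^2$.*

**Proof.** Let $t^2=2L-6\ln n$. For a fixed unit vector $y$,
$$\Pr(y^{\mathrm T}w_j>t)\ge c_0\mathrm e^{-t^2/2}/t\ge c_0n^{5/2}/p .$$
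The number of such $j$ is binomial with mean at least $n^2$, so it exceeds $n$ except with probability $\mathrm e^{-n^2/8}$. A union bound extends this to an $n^{-2}$-net, which has at most $(3n^2)^{2n}$ points. W.h.p. $\max_j\|w_j\|\le4\sqrt n$. Passing from the net to the sphere therefore replaces $t$ by $t-4n^{-3/2}$, whose square exceeds $2L-7\ln n$. □

Let $\mathcal D=(Y,x_{s+1},\ldots,x_p)$. For $c\in\mathbb R^s$, write $c_\perp=c-(\theta^{\mathrm T}c)\theta$.

**Lemma A.2.** *Let $2\le s\le n$.*

*(a) Take $O(n^2)$ subspaces of $\mathbb R^n$, each of dimension at most two and a function of $\mathcal D$. W.h.p., for every $r$ in these subspaces, $c=\widetilde F^{\mathrm T}r$ satisfies*
$$\max_k|c_k|\le d^{-1/2}|\theta^{\mathrm T}c|+C(\ln n/s)^{1/2}\|c_\perp\|. \tag{A.1}$$

*(b) Take at most $n$ sets $\mathcal M\subset\mathcal T^c$, each a function of $\mathcal D$, with $P_{\mathcal M}$ nonsingular. W.h.p., all of them satisfy*
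$$\max_k(\Omega_{\mathcal M})_{kk}^{1/2}\le\Bigl(\frac{\operatorname{tr}\Omega_{\mathcal M}}{s-1}\Bigr)^{1/2}+\|\Omega_{\mathcal M}\|^{1/2}\bigl\{d^{-1/2}+C(\ln n/s)^{1/2}\bigr\}. \tag{A.2}$$

**Proof.** Let $H$ be Haar distributed on the orthogonal matrices that fix $\theta$, independently of everything else. Replacing $F$ by $FH$ and each $a_j$ by $H^{\mathrm T}a_j$ preserves the joint distribution and leaves $\mathcal D$ unchanged. It replaces $c_k$ by $c^{\mathrm T}He_k$ and $(\Omega_{\mathcal M})_{kk}$ by $\|\Omega_{\mathcal M}^{1/2}He_k\|^2$, where $e_k$ is the $k$th coordinate vector. Moreover,
$$He_k=\theta_k\theta+(1-\theta_k^2)^{1/2}\vartheta,$$
where $|\theta_k|\le d^{-1/2}$ and $\vartheta$ is uniform on the unit sphere of $\theta^\perp$.

Condition on everything except $H$. For each subspace in (a), the vectors $c_\perp$ form a subspace of dimension at most two. The norm of the projection of $\vartheta$ onto it is 1-Lipschitz, with mean at most $\{2/(s-1)\}^{1/2}$. Similarly, $\|\Omega_{\mathcal M}^{1/2}\vartheta\|$ is $\|\Omega_{\mathcal M}\|^{1/2}$-Lipschitz, with mean at most $\{\operatorname{tr}\Omega_{\mathcal M}/(s-1)\}^{1/2}$. Apply concentration on the sphere with failure probability $n^{-4}$, and take a union bound. □

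**Lemma A.3.** *Let $W=I$. Fix $\mathcal M\subset\mathcal T^c$ with $|\mathcal M|=t<n-s$, and $j\in\mathcal T^c\setminus\mathcal M$. Given $F$ and the columns in $\mathcal M$, there are independent variables $\zeta\sim N(0,\Gamma_{\mathcal M})$ and $\chi\sim\chi^2_{n-s-t}$ such that $v=\zeta/\sqrt\chi$ satisfies*
$$\Omega_{\mathcal M\cup\{j\}}=\Omega_{\mathcal M}+vv^{\mathrm T},\qquad \frac{(x_j^{\mathrm T}Q_{\mathcal M}F\beta)^2}{\|Q_{\mathcal M}x_j\|^2}=\frac{n(v^{\mathrm T}P_{\mathcal M}\beta)^2}{1+v^{\mathrm T}P_{\mathcal M}v}. \tag{A.3}$$
*Here $\zeta$ is the image of $w_j$ under a linear map that does not depend on $j$.*

**Proof.** Drop the subscript $\mathcal M$. Let $z^\perp$ be the residual of $z_j$ on $F$ and the columns in $\mathcal M$. Then $Qx_j=QF\alpha+\tau z^\perp$, where
$$\alpha=\rho a_j+\tau(F^{\mathrm T}QF)^{-1}F^{\mathrm T}Qz_j\sim N(0,\tau^2\Gamma/n)$$
is independent of $z^\perp$. Put $\zeta=\sqrt n\,\alpha/\tau$ and $\chi=\|z^\perp\|^2$. Then
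$$F^{\mathrm T}Qx_j=\tau\sqrt{n\chi}\,Pv,\qquad \|Qx_j\|^2=\tau^2\chi(1+v^{\mathrm T}Pv).$$
This proves the second identity. It also shows that adding $j$ changes $P$ to $P-Pvv^{\mathrm T}P/(1+v^{\mathrm T}Pv)$, whose inverse is $\Omega+vv^{\mathrm T}$. □

**Lemma A.4.** *Let $W=I$, assume (C1), and fix $K$. Put $y_t=2\{tL+10(t+s)\ln n\}/(n-s-t)$. W.h.p., for every $\mathcal M\subset\mathcal T^c$ with $|\mathcal M|=t\le KsL$ and every unit vector $h\perp\theta$,*
$$\|\Gamma_{\mathcal M}\|\le(\lambda+3)\mathrm e^{y_t},\qquad \det\bigl\{(\theta,h)^{\mathrm T}\Gamma_{\mathcal M}(\theta,h)\bigr\}\le(\lambda+3)^2\mathrm e^{y_t}. \tag{A.4}$$

**Proof.** We use the classical factorisation of Wilks' statistic (Anderson, 2003). Fix $\mathcal M$ and a matrix $E$ with $i\in\{1,2\}$ orthonormal columns, and add the elements of $\mathcal M$ in a fixed order. By Lemma A.3, each addition multiplies $\det(E^{\mathrm T}\Gamma E)$ by a factor that, given the past, is distributed as $1+\chi_i^2/\chi_\nu^2$ with independent chi-squared variables and $\nu\ge n-s-t$.

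The variable $(\nu/2)\ln(1+\chi_2^2/\chi_\nu^2)$ is standard exponential. The total increase of the log determinant is thus stochastically at most $2V/(n-s-t)$, where $V$ is a sum of $t$ independent standard exponentials. Chernoff's bound with parameter $1-1/n$ gives
$$\Pr\{V>tL+10(t+s)\ln n\}\le p^{-t}n^{-7(t+s)} .$$
Take a union bound over $t$, the at most $p^t$ sets, and $n^{-2}$-nets of the unit spheres of $\mathbb R^s$ and $\theta^\perp$. Both $h\mapsto h^{\mathrm T}\Gamma h$ and the determinant in (A.4) are nonnegative quadratic forms in $h$. Passing from the nets to the spheres therefore costs a factor of at most $(1-2n^{-2})^{-1}$. Since $\|\Gamma_\emptyset\|\le\lambda+2$ and $\lambda=o(n)$, the result follows. □

**Lemma A.5.** *Assume (C1) and (C2), and fix $K$ and $\delta\in(0,1)$. W.h.p., every $\mathcal M\subset\mathcal T^c$ with $4s/\delta^2\le|\mathcal M|=t\le KsL$ satisfies*
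$$\operatorname{tr}P_{\mathcal M}\le(1+o(1))\frac{\tau^2s^2}{(1-\delta)^2\rho^2t}.$$

**Proof.** Let $A$ be the $s\times t$ standard normal matrix with columns $\sqrt s\,a_j$, $j\in\mathcal M$, and let $k=\lceil16L/\delta^2\rceil\le s$. The square root of the sum of the $k$ smallest eigenvalues of $AA^{\mathrm T}$ equals $\min_E\|E^{\mathrm T}A\|_F$, over matrices $E$ with $k$ orthonormal columns. It is 1-Lipschitz in $A$, with mean at least $\sqrt k(\sqrt t-\sqrt s)\ge(1-\delta/2)\sqrt{kt}$. Hence, except with probability $\mathrm e^{-\delta^2kt/8}\le p^{-2t}$, fewer than $k$ eigenvalues lie below $(1-\delta)^2t$.

Let $\Pi$ project onto the eigenvectors for the remaining eigenvalues, and put $\Theta=\rho^{-1}\sqrt s\,A^{\mathrm T}(AA^{\mathrm T})^{-1}\Pi$. Then $\|\Theta\|\le\sqrt s/\{\rho(1-\delta)\sqrt t\}$. With $X_{\mathcal M}=(x_j)_{j\in\mathcal M}$ and $Z=(z_j)_{j\in\mathcal M}$, we have $X_{\mathcal M}\Theta=F\Pi+\tau Z\Theta$. Therefore
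$$(n\operatorname{tr}P_{\mathcal M})^{1/2}\le\|W(F-X_{\mathcal M}\Theta)\|_F\le\kappa\sqrt{2nk}+\tau\|WZ\Theta\|_F .$$
Given $A$, the last norm is $\kappa\|\Theta\|$-Lipschitz in $Z$, with mean at most $\|W\|_F\sqrt s\,\|\Theta\|\le(1+o(1))\sqrt{ns}\,\|\Theta\|$. It exceeds its mean by $2\kappa\|\Theta\|\sqrt{tL}$ with probability at most $p^{-2t}$. By (C1), $tL=o(ns)$ and $k=o(s^2/t)$. A union bound over $\mathcal M$ completes the proof. □

The next lemma, like the proofs of Theorems 3.1 and 3.3, compares the path with one run on fewer columns. This device is familiar from Tropp and Gilbert (2007).

**Lemma A.6.** *Run PFR on all predictors, or on the irrelevant ones alone. For each $\mathcal M$ and $j\notin\mathcal M\cup\mathcal T$, let $B(j,\mathcal M)$ be an event whose conditional probability, given $F$, $\varepsilon$ and all $w_i$ with $i\ne j$, is at most $C/(pn^2)$. W.h.p., none of the events $B(j,\mathcal M_k)$ with $k\le n$ and $j\notin\mathcal M_k\cup\mathcal T$ occurs.*

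**Proof.** The path run without column $j$ is a function of the conditioning variables, and it agrees with the original path until $j$ is selected. Sum the probabilities over $j$ and $k$. □

### Appendix 2. Proof of Theorem 3.1

Run each procedure on the irrelevant predictors alone. Its residuals are functions of $\mathcal D$. There are at most $n+1$ of them for SPLasso and $n^2$ for the Lasso, while the LARS residual traces at most $n$ line segments. Lemma A.2(a) thus applies to all these residuals. For any such $r$, with $c=\widetilde F^{\mathrm T}r$,
$$\max_{k\le s}|\widetilde x_k^{\mathrm T}r|\le\bigl\{d^{-1/2}+C(\ln n/s)^{1/2}\bigr\}\|c\|=o\bigl((L/s)^{1/2}\bigr)\|c\| .$$
For $j>s$, the quantity $\widetilde x_j^{\mathrm T}r$ is the inner product of $w_j$ with $(\rho c/\sqrt s,\ \tau W^{\mathrm T}r)$. Lemma A.1 gives
$$\max_{j>s}|\widetilde x_j^{\mathrm T}r|\ge L^{1/2}\bigl(\rho^2\|c\|^2/s+\tau^2\|W^{\mathrm T}r\|^2\bigr)^{1/2}.$$
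As $r$ lies in the range of $W$, this is positive unless $r=0$. So whenever $r\neq0$, every relevant predictor has a strictly smaller absolute inner product with $r$ than the best irrelevant one.

By induction along the path, SPLasso and LARS on all predictors coincide with the auxiliary runs. This proves (a) and (b). For (c), the auxiliary solution satisfies the Karush–Kuhn–Tucker conditions of the full problem, with strict inequality on $\mathcal T$. All Lasso solutions have the same residual, so all of them vanish on $\mathcal T$. □

### Appendix 3. Proof of Theorem 3.2

Put $x=2mL/n$. Since $m\asymp sL$, the quantity $x$ is bounded and $\lambda x\asymp L^2$.

*Step 1: the smallest eigenvalue.* At most $\|S\|_F^2/\epsilon^2$ singular values of $W$ lie below $1-\epsilon$. By (C2), there is thus an orthogonal projection $\Pi_0$ of rank $N=n-o(n)$ with $W^{\mathrm T}W\succeq(1-o(1))\Pi_0$. For every $y\in\mathbb R^s$,
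$$n\,y^{\mathrm T}P_{\mathcal M}y=\min_\alpha\|W(Fy-X_{\mathcal M}\alpha)\|^2\ge(1-o(1))\min_\alpha\|\Pi_0(Fy-X_{\mathcal M}\alpha)\|^2 .$$
In an orthonormal basis of the range of $\Pi_0$, the last expression belongs to the design with $W=I$ and $N$ observations. Apply Lemma A.4 there, noting that $y_m=(1+o(1))x$. W.h.p., for all $\mathcal M\subset\mathcal T^c$ with $|\mathcal M|\le m$,
$$P_{\mathcal M}\succeq\mu I,\qquad\text{where }\ \mu^{-1}=(1+o(1))\lambda(\mathrm e^x-1)\asymp L^2. \tag{A.5}$$

*Step 2: irrelevant gains.* Fix $K_n=o(n)$ with $K_n\ge m+s$. At step $k\le K_n$, write $Q=Q_{\mathcal M_k}$, $r=Q\widetilde Y$ and $c=\widetilde F^{\mathrm T}r/n$. For a fixed model not containing $j$, the variable $\widetilde x_j^{\mathrm T}r$ is conditionally centred normal, with variance at most $\rho^2n^2\|c\|^2/s+\tau^2\kappa^2\|r\|^2$.

Given $a_j$ as well, $\|Q\widetilde x_j\|$ is $\tau\kappa$-Lipschitz in $z_j$ and has second moment at least $\tau^2\|QW\|_F^2$. Its mean is therefore at least $\tau(\|QW\|_F-\kappa)$, and $\|QW\|_F\ge\sqrt{n-K_n}-\|S\|_F=(1-o(1))\sqrt n$. By Lemma A.6, w.h.p. every unselected $j>s$ at every step $k\le K_n$ satisfies
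$$\Delta_j\le(2+o(1))L\bigl(\lambda\|c\|^2+\kappa^2\|r\|^2/n\bigr). \tag{A.6}$$

*Step 3: the residual.* Suppose that $\mathcal M_k=\mathcal M\cup(\mathcal T\setminus\mathcal R)$, where $\mathcal M\subset\mathcal T^c$, $|\mathcal M|\le m$ and $\emptyset\neq\mathcal R\subset\mathcal T$. Then $c$ vanishes outside $\mathcal R$. Let $\Pi$ project onto the span of $Q\widetilde F_{\mathcal R}$, and put $\widetilde\varepsilon=W(g+\varepsilon)$. The matrix $B=\widetilde F_{\mathcal R}^{\mathrm T}Q\widetilde F_{\mathcal R}/n$ is a Schur complement of $P_{\mathcal M}$, so $B\succeq\mu I$. Also,
$$\Pi r=Q\widetilde F_{\mathcal R}\beta_{\mathcal R}+\Pi\widetilde\varepsilon,\qquad r-\Pi r=(Q-\Pi)\widetilde\varepsilon,\qquad \|\Pi r\|^2=n\,c_{\mathcal R}^{\mathrm T}B^{-1}c_{\mathcal R}\le n\|c\|^2/\mu .$$

For fixed $(\mathcal M,\mathcal R)$, the projection $\Pi$ has rank at most $s$ and is independent of $\varepsilon$. A union bound over the at most $2^sp^m$ pairs shows that w.h.p. $\|\Pi W\varepsilon\|\le\sigma\kappa(\sqrt s+2\sqrt{mL})$ for all of them. By (C3) and (A.5), $\|\Pi\widetilde\varepsilon\|^2=o(n\mu\beta_{\min}^2)$. Hence
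$$\|\Pi r\|^2\ge n\mu\beta_{\min}^2/4,\qquad \|c\|^2\ge\mu^2\beta_{\min}^2/4. \tag{A.7}$$
By (C3) and $sL^2=O(n)$, w.h.p.
$$\|\widetilde\varepsilon\|^2/n\le C\bigl(\sigma^2+\|Wg\|^2/n\bigr)=o\bigl(n\beta_{\min}^2/(sL^4)\bigr). \tag{A.8}$$
By (A.7), the right-hand side is $o(\lambda\|c\|^2)$. Thus $\|r\|^2/n\le\|c\|^2/\mu+o(\lambda\|c\|^2)$, and (A.6) becomes
$$\max_{j>s}\Delta_j\le(2+o(1))L\lambda\|c\|^2\bigl\{1+\kappa^2(\mathrm e^x-1)\bigr\}. \tag{A.9}$$

*Step 4: relevant gains.* Suppose in addition that $|\mathcal M|=m$. For $i\in\mathcal R$ we have $\|Q\widetilde x_i\|^2\le n(P_{\mathcal M})_{ii}$. Since $\delta$ in Lemma A.5 is arbitrary,
$$\max_{i\in\mathcal R}\Delta_i\ge\frac{n\|c\|^2}{\operatorname{tr}P_{\mathcal M}}\ge(1-o(1))\lambda\|c\|^2\,\frac ms .$$
By (4), and since $c\ne0$, this strictly exceeds (A.9). Once the path contains $m$ irrelevant predictors, it therefore selects only relevant ones until $\mathcal T$ is covered. By (A.7) it cannot end earlier. This takes at most $m+s$ steps in total. □

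### Appendix 4. Proof of Theorem 3.3

Since $W$ projects onto a subspace of dimension $n-o(n)$, a change of basis reduces the problem to $W=I$, with $n$ replaced by that dimension. The replacement preserves (C1) and (5).

Fix $K\ge1$ with $m\le KsL$, and run PFR on the irrelevant predictors alone for $0\le t\le KsL$. Its models are functions of $\mathcal D$. It suffices to show that, at each $t<m$, the selected predictor has a larger gain than every relevant one. We write $P,\Omega,\Gamma$ for the matrices at step $t$, and put
$$\omega=\frac{(\ln n)^3}{L},\qquad \omega_t=\frac{\ln n}{L}+\min\Bigl(1,\frac st\Bigr),\qquad t_1=\Bigl\lceil\frac{sL}{(\ln n)^2}\Bigr\rceil,\qquad x_t=\frac{2tL}{n}.$$
For $t\ge t_1/2$, we have $\omega_t\le C\omega$ and $\sum_{i<t}\omega_i\le C\omega t$. Throughout, $\Omega\succeq I/2$, and Lemma A.4 gives $\|\Gamma\|\le C\lambda$ and $\|\Omega\|\le CL^2$. All statements below hold w.h.p.

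*Step 1: the recursion.* Let $J=1/(\theta^{\mathrm T}P\theta)$ and $u=JP\theta=\theta+b$, where $b\perp\theta$. The vector $b$ measures how far the residual inner products are from being proportional to $\beta$. The main task is to show that it is small at every step after $t_1$.

The vector $u$ minimises $y^{\mathrm T}\Omega y$ subject to $\theta^{\mathrm T}y=1$, with minimum $J$, and $\Omega u=J\theta$. Let $D$ be the compression of $\Omega$ to $\theta^\perp$, and let $D^{-1}$ be its inverse there, extended by zero on $\theta$. With $G=b^{\mathrm T}Db$ and $\gamma=u^{\mathrm T}\Gamma u$,
$$P=D^{-1}+uu^{\mathrm T}/J,\qquad \theta^{\mathrm T}\Omega\theta=J+G,\qquad \gamma=\lambda(1+\|b\|^2)+J .$$

For an irrelevant candidate, take $v=\zeta/\sqrt\chi$ from Lemma A.3, and put $\psi=u^{\mathrm T}v$ and $\ell=v^{\mathrm T}D^{-1}v\le v^{\mathrm T}Pv$. Minimising $y^{\mathrm T}(\Omega+vv^{\mathrm T})y$ subject to $\theta^{\mathrm T}y=1$ shows that its selection gives
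$$J'=J+\frac{\psi^2}{1+\ell},\qquad b'=b-\frac{\psi D^{-1}v}{1+\ell},\qquad G'=G+(\theta^{\mathrm T}v)^2-\frac{\psi^2}{1+\ell}. \tag{A.10}$$
We divide all gains by the common factor $n\|\beta\|^2/J^2$. By (A.3), an irrelevant gain is then $\psi^2/(1+v^{\mathrm T}Pv)$. The gain of relevant predictor $k$ is $u_k^2/P_{kk}\le u_k^2\Omega_{kk}$.

*Step 2: the selected column.* By Lemmas A.3 and A.6, every unselected irrelevant column at every step satisfies $|\chi/n-1|\le C/L$,
$$\|\zeta\|\le(\operatorname{tr}\Gamma)^{1/2}+(\Lambda\|\Gamma\|)^{1/2},\qquad (\zeta^{\mathrm T}P\zeta)^{1/2}\le(\operatorname{tr}P\Gamma)^{1/2}+(\Lambda\|P\Gamma\|)^{1/2}, \tag{A.11}$$
and
$$(y^{\mathrm T}\zeta)^2\le\Lambda\,y^{\mathrm T}\Gamma y\qquad\text{for }y=\theta\text{ and for all }y\in\operatorname{span}(u,D^{-1}b). \tag{A.12}$$
Now $P\Gamma=\lambda P+I$ and $P\preceq2I$. Lemma A.5 with $\delta=1/2$ gives $\operatorname{tr}P\le Cs\min(1,s/t)$. Hence
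$$v^{\mathrm T}Pv\le C\{\min(1,s/t)+s/n+L/s\}\le C\omega_t .$$
By Lemma A.1, some unselected column has $(u^{\mathrm T}\zeta)^2\ge(2L-7\ln n)\gamma$. The selected column, which maximises the gain, therefore satisfies
$$\frac{\psi^2}{1+\ell}\ge\frac{\psi^2}{1+v^{\mathrm T}Pv}\ge\frac{2L}{n}\cdot\frac{\gamma}{1+C\omega_t}. \tag{A.13}$$

*Step 3: $b$ is small on average.* Let $\Psi_t=\ln(1+J_t/\lambda)$. By (A.10), (A.13) and $J\le C\lambda$,
$$\Psi_{t+1}-\Psi_t\ge\frac{2L}{n}\bigl\{1+c_0\min(1,\|b_t\|^2)-C\omega_t\bigr\}.$$
In the other direction, for a unit vector $h\perp\theta$, the determinant in (A.4) equals
$$h^{\mathrm T}\Gamma h\cdot\min_{a\in\mathbb R}(\theta+ah)^{\mathrm T}\Gamma(\theta+ah)\ge(\lambda+h^{\mathrm T}Dh)(\lambda+J).$$
For $t\ge t_1/2$, it follows that
$$\Psi_t+\ln(1+\|D_t\|/\lambda)\le y_t+6/\lambda\le(1+C\omega)x_t .$$
Sum the lower bound over the steps and compare. Since $x_t$ is bounded and $\lambda x_t\le CL^2$, we obtain, for $t\ge t_1/2$,
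$$\lambda+J_t\ge(1-C\omega)\lambda\mathrm e^{x_t},\qquad \|D_t\|\le C\omega L^2\le C\omega\lambda,\qquad \sum_{i<t}\min(1,\|b_i\|^2)\le C\omega t. \tag{A.14}$$
In particular, $\|b_{t_0}\|^2\le C\omega$ for some $t_0\in[t_1/2,t_1)$.

*Step 4: $G$ stays small.* Let $t\ge t_0$. By (A.12), $(\theta^{\mathrm T}v)^2\le(1+C\omega)(2L/n)(\lambda+J+G)$. Combine this with (A.10), (A.13), $J+G\le C\lambda$ and $G\le\|D\|\|b\|^2\le C\omega\lambda\|b\|^2$. The result is
$$G'-G\le\frac{2L\lambda}{n}\bigl(C\omega-\|b\|^2/2\bigr).$$
So $G$ can increase only when $\|b\|^2\le C\omega$. In that case $G\le C\omega^2L^2$ by (A.14), and the increase is at most $C\omega L/s\le\omega^2L^2$. The same bound on $G$ holds at $t_0$. Hence
$$G_t\le C\omega^2L^2\qquad\text{for all }t\ge t_0. \tag{A.15}$$

*Step 5: $b$ stays small.* Let $t\ge t_0$, and put $h=D^{-1}b$, $q=b^{\mathrm T}h$ and $\varphi=\lambda q/\gamma$. Then
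$$h^{\mathrm T}\Gamma u=\lambda q,\qquad h^{\mathrm T}\Gamma h=\lambda\|h\|^2+q\le3\lambda q .$$
Thus $\bar h=h-\varphi u$ is $\Gamma$-orthogonal to $u$, and $\bar h^{\mathrm T}\Gamma\bar h\le3\varphi\gamma$. If $b\neq0$, then (A.12) and (A.13) give, for the selected column,
$$\frac{(u^{\mathrm T}\zeta)^2}{\gamma}+\frac{(\bar h^{\mathrm T}\zeta)^2}{\bar h^{\mathrm T}\Gamma\bar h}\le\Lambda,\qquad \frac{(u^{\mathrm T}\zeta)^2}{\gamma}\ge(1-C\omega)\Lambda .$$
It follows that $(\bar h^{\mathrm T}v)^2\le C\omega\varphi\psi^2$, which is trivial if $b=0$. Hence $\psi\,h^{\mathrm T}v\ge\psi^2(\varphi-C\sqrt{\omega\varphi})$. Also $\|D^{-1}v\|^2\le2\ell\le C\omega$. By (A.10),
$$\|b'\|^2-\|b\|^2\le\frac{\psi^2}{1+\ell}\bigl(-2\varphi+C\sqrt{\omega\varphi}+C\omega\bigr)\le\frac{\psi^2}{1+\ell}(C\omega-\varphi).$$

As long as $\|b\|\le1$, we have $\gamma\le C\lambda$ and, by (A.12), $\psi^2\le CL/s\le1$. Then $\|b\|^2$ can increase only when $q\le C\omega$, and by at most $C\omega$. In that case the Cauchy–Schwarz inequality and (A.15) give $\|b\|^4\le Gq\le C\omega^3L^2$. Induction from $t_0$ yields
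$$\|b_t\|^2\le C(\omega^{3/2}L+\omega)=o(1/\ln n)\qquad\text{for all }t\ge t_0, \tag{A.16}$$
where the last step uses $L\ge n^\xi$.

*Step 6: the diagonal of $\Omega$.* By (A.14) and monotonicity in $t$, we have $\operatorname{tr}\Omega\le C\lambda+C\omega\lambda s$ at every step. So $\operatorname{tr}\Gamma=(1+o(1))\lambda s$, and (A.11) gives $\|v\|^2\le(1+o(1))\lambda s/n$. Summing the updates in (A.3),
$$\operatorname{tr}\Omega_t/s\le2+(1+o(1))\lambda t/n .$$
For $t\ge t_1$, we have $\lambda t/n\ge c_0L/(\ln n)^2$, whereas $\|\Omega\|(d^{-1}+\ln n/s)=o(\ln n)$. Thus (A.2) gives
$$\max_k\Omega_{kk}\le(1+o(1))\lambda t/n\qquad\text{for }t\ge t_1 .$$
By monotonicity, $\max_k\Omega_{kk}\le CL/(\ln n)^2$ for $t\le t_1$.

*Step 7: comparison of the gains.* The vector $u$ is proportional to $F^{\mathrm T}r$, so (A.1) gives
$$|u_k|\le d^{-1/2}+C\|b\|(\ln n/s)^{1/2}.$$

For $t\le t_1$, every relevant gain is at most $C(1+\|b\|^2)L/(s\ln n)$. By (A.13), the selected gain is at least $c_0(1+\|b\|^2)L/s$, which is larger.

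For $t_1<t<m$, (A.16) gives $u_k^2\le(1+o(1))/d$. Every relevant gain is then at most $(1+o(1))\lambda t/(nd)$. By (A.13) and (A.14), the selected gain is at least $(1-o(1))2L\lambda\mathrm e^{x_t}/n$, which is larger by (5).

PFR on all predictors therefore follows the auxiliary path for $m$ steps. □

### Appendix 5. Proof of Theorem 3.5

We work on the event of Appendix 3, on which $k^*\le m+s$. Write $\mathrm{RSS}_k=\|Q_{\mathcal M_k}\widetilde Y\|^2$.

Just before step $k^*$, the set $\mathcal R$ is a singleton, and the gain of its element is $\|\Pi r\|^2$. By (A.7), for every $k<k^*$,
$$\mathrm{RSS}_k-\mathrm{RSS}_{k^*}\ge n\mu\beta_{\min}^2/4 .$$
If $\mathrm{RSS}_{k^*}=0$, the theorem follows at once. Otherwise, $\mathrm{RSS}_{k^*}\le\|\widetilde\varepsilon\|^2$, so (A.5) and (A.8) give
$$\ln(\mathrm{RSS}_k/\mathrm{RSS}_{k^*})\ge\ln(1+A_nsL^2/n)\qquad\text{for some }A_n\to\infty .$$
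Since $sL^2/n$ is bounded, this eventually exceeds the difference in penalties, which is at most $(m+s)(\ln n+2\eta L)/n=O(sL^2/n)$. Thus $\widehat k\ge k^*$.

For $k^*\le k<K_n$, the vector $c$ in (A.6) is zero. Hence
$$\ln(\mathrm{RSS}_k/\mathrm{RSS}_{k+1})\le(2+o(1))\kappa^2L/n<(\ln n+2\eta L)/n .$$
The criterion is therefore strictly increasing after $k^*$, and $\widehat k=k^*$. □
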